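# The Price of False Neighbors: Tight Worst-case Error Bounds for Strongly Convex Peer-to-peer Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In peer-to-peer clustered federated learning, a client averages the models of its neighbors, and a fraction $\epsilon$ of them may belong to other clusters. The error bound given for `PANM` is finite only for $\epsilon<\mu/(2\mu+L)$, and it leaves out neighbors of neighbors. We determine the worst-case limiting error of the whole network, up to absolute constants, for $\mu$-strongly convex and $L$-smooth losses with exact gradients. Suppose that the cluster optima are within distance $\Delta$ of each other and that each round has $E$ gradient steps of size $\eta\le 1/L$. Then this error has order
$$\Delta\min\left\{\frac{\epsilon}{\gamma},\ \sqrt{\frac{\epsilon}{(1-\epsilon)\gamma}},\ \sqrt{\frac{\log(1+\eta EL)}{\gamma}}\right\},\qquad \gamma=\min\{1,\eta E\mu\}.$$
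The upper bound covers all time-varying directed graphs. The lower bound needs only two clusters in the plane, and quadratic losses cannot produce its logarithm. We also bound what other local solvers can achieve. Consider deterministic linear-span solvers that restart in each round, use $E$ gradients, and never increase the distance to the optimum of a quadratic. Their best possible worst-case error has order $\Delta\min\{\chi,\sqrt\chi\}$, where $\chi=\epsilon\max\{1,L/(\mu E^2)\}$.

## 1 Introduction

Federated learning (FL) lets many devices train models together while their data stay local. When the devices fall into groups with different objectives, one shared model serves them poorly, so clustered FL trains one model per group [2]. Peer-to-peer (P2P) methods such as `PENS` [3] and `PANM` [1] do this without a server. Each client guesses which peers share its objective and averages with them. Some guesses are wrong, and the basic question is how much these *false neighbors* cost.

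Li *et al.* [1] answer with a one-round inequality, their Theorem 2. Put $\kappa=L/\mu$ and set the sampling noise to zero. Iterating the inequality bounds a client's limiting distance to its cluster optimum by
$$\frac{\epsilon(\kappa+1)}{1-\epsilon(\kappa+2)}\,\Delta,\qquad\text{provided that }\epsilon<\frac1{\kappa+2}.\tag{1}$$
The inequality concerns one local step. It is proved in a simplified system, in which every neighbor starts from the model of the client under study. It leaves open what happens for larger $\epsilon$, whether neighbors of neighbors matter, and how much better local training can help.

We answer these questions for smooth, strongly convex losses with exact gradients. Our bounds are worst-case over the losses, the initial models, and all neighbor lists with error rate at most $\epsilon$. The contributions are listed below.

- We find the limiting error of local gradient descent, up to absolute constants, for all $\epsilon,E,\mu,L$ and all $\eta\le1/L$. It is always finite, and for small steps it can exceed (1).
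- We show that quadratics are not the worst case. With many local steps and $\epsilon$ near 1, other losses are worse by an unbounded factor.
- For one step of size $1/L$ and $\kappa\ge2$, we find the sharp leading constant throughout the range where (1) is unavailable. If the optima lie in a ball of radius $\rho$, the worst-case error is $\rho\sqrt{\epsilon\kappa/2}$ up to an additive $2\rho$.
- We prove a lower bound for every stable linear-span local solver, and we match it with accelerated local training.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the method and the theorems. Sections 5 and 6 discuss their scope and conclude. The proofs are in the appendices.

## 2 Related Works

**Clustered Federated Learning.** The closest result is Theorem 2 of [1], which adapts the analysis of `IFCA` [2]. It bounds the gradients of false neighbors by their norms, and this step creates the pole in (1). Zhao and Sayed [4] study how agents can detect and remove false links. Chen *et al.* [5] compute the bias of diffusion across different least-squares tasks on a given network.

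**Decentralized Optimization.** Analyses of decentralized gradient descent [6], [7] measure the distance to the minimizer of a common objective. Byzantine-robust methods [8] allow arbitrary messages and change the aggregation rule. Here the false neighbors are honest, aggregation is plain averaging, and each client is compared with its own cluster optimum.

Kuwaranancharoen and Sundaram [9] prove convergence of resilient algorithms to a ball determined by the local minimizers. Zamani *et al.* [10] give a tight bound, of order $\sqrt\kappa$, on how far the minimizer of a sum can lie from a unit ball containing the minimizers of its terms. That scale reappears in the limit $\eta\to0$ of our Theorem 1. We know of no earlier tight bound in terms of the error rate and the amount of local training.

**Tools from Convex Optimization.** Inequality (3) below is a discrete evolution variational inequality [11]. Our potential functions have the classical Lur'e form, a squared norm plus a loss. Algorithm 1 is a standard variant of Nesterov's method [12], [13], and the hard quadratic in Theorem 3 modifies Nesterov's chain [12]. Logarithmic path-length bounds for quadratics appear in [14], and spiraling gradient curves of planar convex functions appear in [15]. Our logarithm comes from a related effect, which we quantify directly.

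## 3 Problem Formulation

Finitely many clients are partitioned into clusters, and $c(i)$ is the cluster of client $i$. Cluster $c$ has a $\mu$-strongly convex, $L$-smooth loss $F_c$ on a Euclidean space. Its optimum is $\theta_c$, and $\|\theta_c-\theta_{c'}\|\le\Delta$ for all $c,c'$. These are the convexity, smoothness and heterogeneity conditions of [1]. Clients compute exact gradients of their cluster loss, which is the case $v=0$ there.

Local training is a map $T_c$. Unless stated otherwise, it consists of $E$ gradient steps on $F_c$ of size $\eta\le1/L$. One round is
$$u_j^t=T_{c(j)}w_j^t,\qquad w_i^{t+1}=\sum_jW_{ij}^t\,u_j^t,\tag{2}$$
where $W^t$ is nonnegative and its rows sum to one.

**Definition 1 (Error Rate).** The weights have error rate at most $\epsilon\in(0,1]$ if $\sum_{j:\,c(j)\ne c(i)}W_{ij}^t\le\epsilon$ for all $i,t$.

For a uniform average over $k$ neighbors, this says that at most $\epsilon k$ of them are false.

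**Definition 2 (Limiting Error).** The limiting error of a run is
$$\mathrm{Err}=\limsup_{t\to\infty}\max_i\|w_i^t-\theta_{c(i)}\|.$$
The *worst-case error* $\mathcal E$ is its supremum over all dimensions, clients, clusters, losses, initial models and weights that meet the conditions above.

**Definition 3 (Stable Span Solver).** A span solver starts from $w$, with no memory of earlier rounds, and queries the loss and its gradient at $E$ points. Each query point, and the output $Tw$, equals $w$ plus a linear combination of the gradients seen so far. The coefficients are deterministic functions of the problem parameters, the observed loss values and the inner products of the observed gradients. The solver is *stable* if $\|Tw-\theta\|\le\|w-\theta\|$ for every $w$ and every $\mu$-strongly convex, $L$-smooth quadratic with optimum $\theta$.

Table 1 collects the remaining notation. Logarithms are natural, and $1/0=\infty$.

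*Table 1: Notation.*

| Notation | Meaning |
|---|---|
| $\kappa$ | Condition number $L/\mu$ |
| $H$ | Local training time, equal to $\eta E$ for gradient descent |
| $\gamma$ | Progress per round, $\min\{1,\mu H\}$ |
| $\nu$ | Odds of a true neighbor, $(1-\epsilon)/\epsilon$ |
| $f_c$ | Excess loss $F_c-F_c(\theta_c)$ |

## 4 Method

Section 4.1 turns one training trajectory into a hard network. Section 4.2 bounds the error of an arbitrary network through properties of local training. Section 4.3 treats acceleration, and Section 4.4 states the theorems.

### 4.1 Lower Bounds Based on Mirror Clusters

For a loss with optimum $\theta$ and a starting point $w$, define the *displacement* and the *dissipation*
$$D=\|Tw-w\|,\qquad S=\|w-\theta\|^2-\|Tw-\theta\|^2.$$
We give a second cluster a mirror image of the loss. The mirror is placed so that averaging exactly undoes local training.

**Lemma 1 (Mirror Construction).** *Let $T$ be a span solver. Take a loss and a point $w$ with $S\ge0$. There is a stationary run with two clusters, one client in each, and fixed symmetric weights of error rate $\epsilon$, such that $\mathrm{Err}=\|w-\theta\|$. The distance between its two optima is $\nu D+S/D$ if $D>0$, and is zero if $D=0$.*

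If $\epsilon k$ is an integer, taking $k+1$ copies of each client realizes this run with uniform averages over $k$ neighbors. For gradient descent, (2) is a contraction in the norm $\max_i\|w_i\|$. In that case every initialization converges to the stationary run.

### 4.2 Upper Bounds Based on Potential Functions

We say that a local map has *training time* $H$ if, for all $w$ and $y$,
$$\|Tw-y\|^2+2H\big(F(Tw)-F(y)\big)\le\|w-y\|^2.\tag{3}$$

**Lemma 2 (Bound from True Neighbors).** *If all local maps have training time $H$, then*
$$\mathrm{Err}\le9\Delta\min\{\epsilon/\gamma,\ 1/\sqrt{\nu\gamma}\}.$$

The proof applies (3) at the cluster optimum and at an average of true neighbors. The next bound needs no true neighbors.

**Lemma 3 (Bound from Dissipation).** *Let $\Lambda,m>0$. If all local maps satisfy $D^2\le\Lambda S$ and $S\ge m\|Tw-\theta\|^2$ for all $w$, then $\mathrm{Err}\le2\Delta(1+\sqrt{\Lambda/m})$.*

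**Lemma 4 (Gradient Descent).** *Gradient descent has training time $H=\eta E$ and satisfies $D^2\le2\log(1+LH)\,S$. On quadratics it also satisfies $D^2\le S$.*

### 4.3 Accelerated Local Training

**Algorithm 1.** Put $a_j=j/(2L)$, $A_j=j(j+1)/(4L)$ and $x_0=v_0=w$. For $j=1,\dots,E$, compute
$$p_j=\frac{A_{j-1}x_{j-1}+a_jv_{j-1}}{A_j},\qquad v_j=v_{j-1}-a_j\nabla F(p_j),\qquad x_j=\frac{A_{j-1}x_{j-1}+a_jv_j}{A_j}.$$
Return $x_E$ if $\epsilon\le1/2$, and $(w+x_E)/2$ otherwise.

The usual analysis controls the loss at $x_E$ and the distance at $v_E$. Inequality (3) requires both at the same point.

**Lemma 5 (Acceleration).** *The map $w\mapsto x_E$ has a training time $H\ge E^2/(8L)$ that depends only on $E$ and $L$.*

### 4.4 Theoretical Analysis

**Theorem 1 (Worst-case Error of Local Gradient Descent).** *In the setting of Section 3, let*
$$\Psi=\min\Big\{\frac{\epsilon}{1-\epsilon},\ \log(1+\eta EL)\Big\},\qquad B=\min\Big\{\frac\epsilon\gamma,\ \sqrt{\frac\Psi\gamma}\Big\}.$$
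*Then*
$$\Delta B/300\le\mathcal E\le9\Delta B.$$
*If all losses are required to be quadratic, the worst-case error lies between $\Delta B_0/7$ and $13\Delta B_0$, where*
$$\Psi_0=\min\{\epsilon,\eta EL\},\qquad B_0=\min\{\epsilon/\gamma,\sqrt{\Psi_0/\gamma}\}.$$
*Both lower bounds hold with two clusters in the plane, fixed symmetric weights and any initialization.*

**Remark 1 (Error under Different $\epsilon$).** For $E=1$ and $\eta=1/L$, the worst-case error has order $\Delta\min\{\epsilon\kappa,\sqrt{\epsilon\kappa}\}$. Thus (1) has the right order well below its pole. Around the pole, linear growth changes to square-root growth. When $\epsilon\kappa$ is large, a client can end up far from every cluster optimum.

**Remark 2 (Neighbors of Neighbors).** Bound (1) does not depend on $\eta$. In the network, $B\to\sqrt\kappa$ as $\eta\to0$ for every fixed $E$ and $\epsilon>0$. For a concrete case, apply Lemma 1 to $F(x)=\mu x^2/2$ with $L=\mu$ and $E=1$. The error is $\Delta/(2+(\nu-1)\eta\mu)$. At $\epsilon=0.1$ and $\eta\mu=0.01$ this exceeds $0.48\Delta$, whereas (1) is below $0.29\Delta$. Hence (1) does not extend from the simplified system to the network.

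**Remark 3 (Quadratics Are Not the Worst Case).** Take $\eta=1/L$, $E=\lceil\sqrt\kappa\rceil$ and $\epsilon=(k-1)/k$, with $k,\kappa\ge2$. This is the extreme error rate considered in [1]. The worst quadratic gives error of order $\Delta\kappa^{1/4}$. The worst loss gives error of order $\Delta\kappa^{1/4}\sqrt{\min\{k,\log\kappa\}}$.

**Theorem 2 (Sharp Constant for One Local Step).** *Let $E=1$, $\eta=1/L$, $\kappa\ge2$ and $\epsilon\kappa\ge1/2$. Replace the bound $\Delta$ by the condition that all optima lie in a ball of radius $\rho$. Then*
$$\rho\sqrt{\epsilon\kappa/2}\le\mathcal E\le\rho\sqrt{\epsilon\kappa/2}+2\rho.$$

For $\kappa\ge2$, this covers every $\epsilon\ge1/(\kappa+2)$.

**Theorem 3 (Optimal Local Solver).** *In the setting of Section 3, let $\chi=\epsilon\max\{1,\kappa/E^2\}$. Every stable span solver with $E$ queries has*
$$\mathcal E\ge\frac{\Delta}{120}\min\{\chi,\sqrt\chi\},$$
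*even for two clusters with quadratic losses in dimension $E+1$. Algorithm 1 is a stable span solver, and it has*
$$\mathcal E\le72\,\Delta\min\{\chi,\sqrt\chi\}.$$

## 5 Discussion on the Applicability of the Bounds

**Required Matching Accuracy.** For $\epsilon\le\gamma$, Theorem 1 gives an error of order $\Delta\epsilon/\gamma$. To guarantee an error much smaller than $\Delta$, gradient descent therefore needs $\epsilon\ll\min\{1,\eta E\mu\}$. Acceleration relaxes this to $\epsilon\ll\min\{1,E^2/\kappa\}$. No stable span solver relaxes it further.

**Inexact Gradients.** A gradient step is $(1-\eta\mu)$-Lipschitz. If every computed gradient has error at most $\zeta$, the run stays within $\sum_{j\ge0}\eta\zeta(1-\eta\mu)^j=\zeta/\mu$ of the exact run with the same weights and initial models. The upper bounds of Theorems 1 and 2 then increase by at most $\zeta/\mu$. We make no claim about the optimal sampling term.

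**Scope.** The upper bounds hold for every admissible sequence of weights, including adaptively chosen ones. The lower bounds limit guarantees that use only the error rate. They do not assert that a particular similarity metric selects the hard neighbor lists. The lower bound in Theorem 3 also chooses the initial models, and it does not cover solvers with memory across rounds or other aggregation rules.

## 6 Conclusion

For smooth, strongly convex losses with exact gradients, we determined the worst-case cost of false neighbors up to absolute constants. We did so both for local gradient descent and for the best stable span solver. In each case, two mirror-image clusters on a fixed graph are, up to a constant, as hard as any time-varying network.

## Appendix A: Proofs of Lemmas 1–5

### A.1 Proof of Lemma 1

Each client puts weight $1-\epsilon$ on itself and $\epsilon$ on the other. If $D=0$, give both clients the loss $F$ and the model $w$.

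Otherwise put $u=Tw$ and $e=(u-w)/D$. Let $\sigma$ be the reflection in the hyperplane normal to $e$ through $u-De/(2\epsilon)$. Then $\sigma u=u-De/\epsilon$. Since $\sigma$ is an affine involution,
$$(1-\epsilon)u+\epsilon\,\sigma u=w,\qquad(1-\epsilon)\,\sigma u+\epsilon u=\sigma w.$$

Give the second client the loss $F\circ\sigma$ and the model $\sigma w$. Reflection preserves loss values and inner products of gradients, so its solver returns $\sigma u$. The run is therefore stationary.

Finally, $S=D^2+2D\langle\theta-u,e\rangle$, and so
$$\|\theta-\sigma\theta\|=\big|D/\epsilon+2\langle\theta-u,e\rangle\big|=\nu D+S/D.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

**The linear bound.** Take $y=\theta$ in (3) and use $f(x)\ge\mu\|x-\theta\|^2/2$. This gives
$$S\ge\mu H\|Tw-\theta\|^2,\qquad\|Tw-\theta\|\le\frac{\|w-\theta\|}{\sqrt{1+\mu H}}\le\Big(1-\frac\gamma4\Big)\|w-\theta\|.\tag{4}$$
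The largest error $e_t$ in round $t$ thus satisfies $e_{t+1}\le(1-\gamma/4)e_t+\epsilon\Delta$. So the run is bounded, and $\mathrm{Err}\le4\epsilon\Delta/\gamma$.

This proves the lemma if $\epsilon=1$ or $\epsilon\le\gamma$, because the minimum is then $\epsilon/\gamma$. Assume from now on that $\gamma<\epsilon<1$, so that $\nu\gamma<1$.

**One round.** Put the origin at one of the optima, so every optimum has norm at most $\Delta$. Fix a client, with optimum $\theta$ and excess loss $f$. Its aggregated model can be written as
$$w=(1-\epsilon)\bar u+\epsilon z,\tag{5}$$
where $\bar u$ is a convex combination of the $u_j^t$ of its own cluster and $z$ is a convex combination of all the $u_j^t$. Hence
$$\|w\|^2=(1-\epsilon)\|\bar u\|^2+\epsilon\|z\|^2-\nu\|w-\bar u\|^2.\tag{6}$$

Let $u=Tw$. Inequality (3) with $y=\theta$ gives
$$\|u\|^2\le\|w\|^2-2Hf(u)+2\Delta D.\tag{7}$$
With $y=\bar u$, it gives
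$$\begin{aligned}\|w-\bar u\|^2&\ge\tfrac12\big(\|w-\bar u\|^2+\|u-\bar u\|^2\big)+H\big(f(u)-f(\bar u)\big)\\&\ge D^2/4+H\big(f(u)-f(\bar u)\big).\end{aligned}\tag{8}$$

Define the convex function $V_c(x)=\|x\|^2+Hf_c(x)/\epsilon$, and let $M_t=\max_jV_{c(j)}(u_j^t)$. We combine (6)–(8), using $2+\nu=1+1/\epsilon$ and $2\Delta D-\nu D^2/4\le4\Delta^2/\nu$. For the client's cluster $c$, the result is
$$V_c(u)+Hf(u)\le(1-\epsilon)V_c(\bar u)+\epsilon\|z\|^2+\frac{4\Delta^2}\nu\le M_t+\frac{4\Delta^2}\nu.\tag{9}$$

**The limit.** Let $M=\limsup M_t$, which is finite. Choose rounds along which $M_{t+1}\to M$, and in each of them a client attaining $M_{t+1}$. By (9), these clients have $\limsup Hf(u)\le4\Delta^2/\nu$. Since $\|u\|\le\Delta+\sqrt{2f(u)/\mu}$,
$$\sqrt M\le\Delta\left(1+\sqrt{\frac8{\nu\gamma}}+\frac2{\sqrt{1-\epsilon}}\right).$$
Aggregated models are convex combinations of the $u_j^t$, so $\mathrm{Err}\le\sqrt M+\Delta$. Using $1/(1-\epsilon)=1+1/\nu$, we obtain
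$$\mathrm{Err}\le\Delta\big(4+5/\sqrt{\nu\gamma}\big)\le9\Delta/\sqrt{\nu\gamma}.\qquad\blacksquare$$

### A.3 Proof of Lemma 3

The run is bounded by the argument following (4). Choose the origin as in A.2. For $u=Tw$,
$$\|u\|^2=\|w\|^2-S+2\langle u-w,\theta\rangle\le\|w\|^2-S+2\Delta\sqrt{\Lambda S}\le\|w\|^2-S/2+2\Lambda\Delta^2.$$
Let $M_t=\max_j\|u_j^t\|^2$, and choose rounds and clients approaching $M=\limsup M_t$ as in A.2. Along them, $\limsup S\le4\Lambda\Delta^2$. Therefore $\sqrt M\le\Delta+2\Delta\sqrt{\Lambda/m}$. The lemma follows from $\mathrm{Err}\le\sqrt M+\Delta$. $\blacksquare$

### A.4 Proof of Lemma 4

Let $x_0,\dots,x_E$ be the iterates and $g_t=\nabla F(x_t)$. Smoothness and convexity give
$$F(x_{t+1})\le F(x_t)-\frac\eta2\|g_t\|^2\le F(y)+\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2}{2\eta}.$$
The losses decrease, so summing over $t$ proves (3).

We next use two standard inequalities for smooth convex functions [12]:
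$$\langle g_t,x_t-\theta\rangle\ge f(x_t)+\frac{\|g_t\|^2}{2L},\qquad f(x_t)\ge\frac{\|g_t\|^2}{2L}.$$
They yield
$$S=\sum_{t<E}\big(2\eta\langle g_t,x_t-\theta\rangle-\eta^2\|g_t\|^2\big)\ge2\eta\sum_{t<E}f(x_t)\ge\frac\eta L\sum_{t<E}\|g_t\|^2.$$
The descent inequality also gives $f(x_t)\ge\frac\eta2\sum_{s=t}^{E-1}\|g_s\|^2$. Hence $S\ge\eta^2\sum_{t<E}(t+1)\|g_t\|^2$. Adding the two bounds,
$$2S\ge\eta^2\sum_{t<E}\Big(t+1+\frac1{\eta L}\Big)\|g_t\|^2.$$
By Cauchy–Schwarz,
$$D^2\le\Big(\eta\sum_{t<E}\|g_t\|\Big)^2\le2S\sum_{t=1}^E\frac1{t+1/(\eta L)}\le2S\log(1+\eta EL).$$

For a quadratic, $w-\theta\mapsto Tw-\theta$ is a symmetric linear map with eigenvalues $\lambda\in[0,1]$. The inequality $(1-\lambda)^2\le1-\lambda^2$ then gives $D^2\le S$. $\blacksquare$

### A.5 Proof of Lemma 5

Let $\Phi_j(y)=2A_j(F(x_j)-F(y))+\|v_j-y\|^2$ and $g=\nabla F(p_j)$. We have $A_j=A_{j-1}+a_j$, $x_j=p_j-a_j^2g/A_j$ and $La_j^2\le A_j$. Smoothness and convexity give
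$$\begin{aligned}2A_jF(x_j)&\le2A_jF(p_j)-a_j^2\|g\|^2\\&\le2A_{j-1}F(x_{j-1})+2a_jF(y)+2a_j\langle g,v_{j-1}-y\rangle-a_j^2\|g\|^2.\end{aligned}$$
This is the usual estimate $\Phi_j(y)\le\Phi_{j-1}(y)$, valid for every $y$.

Put $u=x_E$, $\pi_j=a_j/A_E$ and $H=\sum_{j=1}^E\pi_jA_j$. Then $\sum_j\pi_j=1$ and $u=\sum_j\pi_jv_j$. The variance identity gives
$$\sum_j\pi_j\Phi_j(y)=\|u-y\|^2+2H\big(F(u)-F(y)\big)+\sum_j\pi_j\Phi_j(u).$$
The left side is at most $\Phi_0(y)=\|w-y\|^2$. On the right, $\Phi_j(u)\ge\Phi_E(u)=\|v_E-u\|^2\ge0$. This proves (3).

Finally, $a_jA_j\ge(A_j^2-A_{j-1}^2)/2$, so $H\ge A_E/2\ge E^2/(8L)$. $\blacksquare$

## Appendix B: Proof of Theorem 1

### B.1 Upper Bounds

Put $\ell=\log(1+LH)$, and note that $\ell\ge\gamma\log2$. Lemmas 2 and 4 give
$$\mathrm{Err}\le9\Delta\min\{\epsilon/\gamma,1/\sqrt{\nu\gamma}\}.$$
By (4) and Lemma 4, Lemma 3 applies with $\Lambda=2\ell$ and $m=\gamma$. It gives $\mathrm{Err}\le6\Delta\sqrt{\ell/\gamma}$. Together these prove $\mathrm{Err}\le9\Delta B$.

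Now let the losses be quadratic. If $\epsilon\le1/2$ or $LH\le\epsilon$, then $\Psi\le2\Psi_0$, and so $9B\le13B_0$. Otherwise $\Psi_0=\epsilon>1/2$. Lemma 3 with $\Lambda=1$ then gives $\mathrm{Err}\le4\Delta/\sqrt\gamma\le6\Delta\sqrt{\Psi_0/\gamma}$. Combined with $\mathrm{Err}\le9\Delta\epsilon/\gamma$, this proves the quadratic upper bound.

### B.2 Lower Bound for Quadratics

The losses in B.2 and B.3 are positively homogeneous of degree two, so the examples can be rescaled freely. It is enough to bound the ratio of $\|w-\theta\|$ to the separation $\nu D+S/D$ in Lemma 1.

Take $F(x,y)=(\mu x^2+Ly^2)/2$ and $w=(1,s)$. Put
$$b_1=1-(1-\eta\mu)^E\le\gamma,\qquad b_2=1-(1-\eta L)^E\ge\tfrac12\min\{1,LH\}\ge\Psi_0/2.$$
Then $D^2=b_1^2+b_2^2s^2$, and $S\le2b_1+2b_2s^2\le2\gamma+4D^2/\Psi_0$.

Choose $s$ so that $D=\max\{\gamma,\sqrt{\gamma\Psi_0}\}$. Since $\nu\le1/\Psi_0$,
$$\nu D+S/D\le5D/\Psi_0+2\gamma/D\le7D/\Psi_0.$$
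As $\|w\|\ge1$, the ratio is at least $\frac17\min\{\Psi_0/\gamma,\sqrt{\Psi_0/\gamma}\}$.

This minimum equals $B_0$. That is immediate if $\Psi_0=\epsilon$. Otherwise $\epsilon>\Psi_0=LH\ge\gamma$, and both minima equal $\sqrt{\Psi_0/\gamma}$.

### B.3 Lower Bound for General Losses

If $\epsilon\le1/2$ or $LH<8$, then $\Psi\le5\Psi_0$. If $\mu H\ge1$, then $B\le\epsilon=B_0$. In these cases B.2 suffices. So assume that $\epsilon>1/2$, $LH\ge8$ and $\gamma=\mu H<1$. Define
$$J=\lfloor\log_2(LH)\rfloor-2,\qquad\Psi_1=\min\{1/\nu,J\},\qquad\alpha=\min\{1,\sqrt{\gamma\Psi_1}\}.$$
Then $J\ge1$ and $\ell\le(J+4)\log2\le4J$. It follows that $\Psi_1\ge\max\{1,\Psi/4\}$ and $\gamma\le\alpha\le1$.

**The loss.** Let
$$F(x,y)=\frac\mu2(x^2+y^2)+\frac1{2H}\sum_{j=0}^{J-1}2^jh_j(x,y)^2,\qquad h_j(x,y)=\Big(y-\frac{j\alpha}Jx\Big)_+.$$
It is $\mu$-strongly convex, and its optimum is the origin. Its smoothness constant is at most $\mu+2^{J+1}/H\le L/8+L/2$. The geometric weights make gradient descent turn about the origin while losing little distance to it.

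**The displacement.** Start at $w=(1,\alpha)$. Let $(x_t,y_t)$ be the iterates, and put $G_t=H^{-1}\sum_j2^jh_j(x_t,y_t)$. Then
$$y_{t+1}=(1-\eta\mu)y_t-\eta G_t,\qquad0\le x_{t+1}-(1-\eta\mu)x_t\le\alpha\eta G_t.$$
Whenever $x_t>0$ and $y_t\ge0$, we have $y_t/H\le G_t\le Ly_t/2$. By induction,
$$x_t>0,\qquad0\le y_t\le\alpha x_t,\qquad y_{t+1}\le(1-1/E)y_t.$$
Consequently $\sum_t\eta G_t\le\alpha$, $y_E\le\alpha/2$ and $1-\gamma\le x_E\le1+\alpha^2$. Therefore
$$\alpha/2\le D\le2\alpha.\tag{10}$$

**The dissipation.** We claim that for $x>0$ and $0\le y\le\alpha x$,
$$\sum_j2^jh_j^2\le\frac{24\alpha x}J\sum_j2^jh_j.\tag{11}$$
This is trivial for $y=0$. For $y>0$, write $y=(i+s)\alpha x/J$ with $i\in\{0,\dots,J-1\}$ and $s\in(0,1]$. The claim becomes
$$\sum_{m=0}^i2^{-m}(m+s)^2\le24\sum_{m=0}^i2^{-m}(m+s).$$
For $i=0$ it follows from $s^2\le s$. For $i\ge1$, the sum on the right is at least $1/2$, and the left side is at most $\sum_{m\ge0}2^{-m}(m+1)^2=12$.

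Gradient steps do not increase the distance to the optimum, so the iterates $p_t=(x_t,y_t)$ have norm at most $\sqrt2$. By homogeneity and (11),
$$S\le2\eta\sum_{t<E}\langle\nabla F(p_t),p_t\rangle\le4\gamma+\frac{48\sqrt2\,\alpha}J\sum_{t<E}\eta G_t\le4\gamma+\frac{68\alpha^2}J.\tag{12}$$

**The network.** By (10), (12) and $\alpha^2\le\gamma\Psi_1$,
$$\nu D+\frac SD\le\frac{138\alpha}{\Psi_1}+\frac{8\gamma}\alpha\le\frac{146\gamma}\alpha.$$
Lemma 1 now gives a ratio of error to separation of at least
$$\frac\alpha{146\gamma}=\frac1{146}\min\Big\{\frac1\gamma,\sqrt{\frac{\Psi_1}\gamma}\Big\}\ge\frac B{292}.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 2

**Upper bound.** Let $o$ be the center of the ball and $R=\limsup_t\max_j\|u_j^t-o\|$. This is finite by A.2. Put
$$q=1-1/\kappa,\qquad\beta=q(1-\epsilon),\qquad\lambda=\frac{q\epsilon}{1-\beta}\in(0,1).$$

Fix a cluster and move the origin to its optimum, so that $\|o\|\le\rho$. The function $\psi(w)=\|w\|^2/2-f(w)/L$ is convex and $q$-smooth, and $T=\nabla\psi$. Its conjugate $\psi^*$ is therefore $(1/q)$-strongly convex, so $\varphi=q\psi^*-\|\cdot\|^2/2$ is convex. It is finite on the convex hull of the range of $T$.

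For $u=Tw$ we have $w\in\partial\psi^*(u)$, and hence $P:=qw-u\in\partial\varphi(u)$. Taking $w=0$ shows that $\varphi\ge\varphi(0)=0$.

Write $w$ as in (5), so that $qw=\beta\bar u+(1-\beta)\lambda z$. Expanding squares and using the subgradient inequality at $u$ gives
$$\begin{aligned}
\|u-\lambda o\|^2&\le\|qw-\lambda o\|^2-2\varphi(u)+2\lambda\langle P,o\rangle-\|P\|^2,\\
\|qw-\lambda o\|^2&=\beta\|\bar u-\lambda o\|^2+(1-\beta)\lambda^2\|z-o\|^2-\tfrac\beta{1-\beta}\|qw-\bar u\|^2,\\
\|qw-\bar u\|^2&\ge\|P\|^2+2\varphi(u)-2\varphi(\bar u).
\end{aligned}$$

Let $V(x)=\|x-\lambda o\|^2+2\varphi(x)/(1-\beta)$. We have $2\lambda\langle P,o\rangle-\|P\|^2/(1-\beta)\le(1-\beta)\lambda^2\rho^2$. The three relations therefore yield
$$V(u)\le\beta V(\bar u)+(1-\beta)\lambda^2\big(\|z-o\|^2+\rho^2\big).$$
Since $V$ is convex and $\beta<1$, the maximum of $V(u_j^t)$ over this cluster has limit superior at most $\lambda^2(R^2+\rho^2)$. Also $\|u-o\|\le\sqrt{V(u)}+(1-\lambda)\rho$. These bounds hold for every cluster, so
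$$R\le(1-\lambda)\rho+\lambda\sqrt{R^2+\rho^2}.$$

If $R>\rho$, use $\sqrt{R^2+\rho^2}\le R+\rho^2/(2R)$ and $\lambda/(1-\lambda)=\epsilon(\kappa-1)$ to obtain
$$(R-\rho)^2\le R(R-\rho)\le\epsilon\kappa\rho^2/2.$$
In all cases, $\mathrm{Err}\le R+\rho\le\rho\sqrt{\epsilon\kappa/2}+2\rho$.

**Lower bound.** Take $F(x,y)=(\mu x^2+Ly^2)/2$ and $w=(\cos s,\sin s)$. Then $Tw=(q\cos s,0)$, and
$$D^2=\kappa^{-2}\cos^2s+\sin^2s,\qquad S=D^2+\frac{2q}\kappa\cos^2s.$$
The displacement takes every value in $[1/\kappa,1]$. The hypotheses thus allow $D=\sqrt{2\epsilon/\kappa}$. Lemma 1 gives error 1 with two optima at distance at most
$$D/\epsilon+2/(\kappa D)=2\sqrt{2/(\epsilon\kappa)}.$$
Scaling by $\rho\sqrt{\epsilon\kappa/2}$ places both optima in a ball of radius $\rho$ and gives the claimed error. $\blacksquare$

## Appendix D: Proof of Theorem 3

### D.1 Upper Bound

Let $H$ be as in Lemma 5, so that $1/\gamma\le8\chi/\epsilon$. By (4) and convexity of the norm, both versions of Algorithm 1 are stable.

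If $\epsilon\le1/2$, Lemma 2 gives $\mathrm{Err}\le9\Delta\min\{8\chi,4\sqrt\chi\}$.

If $\epsilon>1/2$, let $S_0$ be the dissipation of $w\mapsto x_E$. By (4), $S_0\ge\frac\gamma2\|w-\theta\|^2$. The output $Tw=(w+x_E)/2$ has $S=S_0/2+D^2$. So Lemma 3 applies with $\Lambda=1$ and $m=\gamma/4$. Since $\chi>1/2$,
$$\mathrm{Err}\le6\Delta/\sqrt\gamma\le24\Delta\sqrt\chi\le34\Delta\min\{\chi,\sqrt\chi\}.$$

### D.2 Lower Bound

On quadratics, stability gives $S\ge0$ and $D\le2\|w-\theta\|$. Suppose that $Tw-w$ lies in a subspace with orthogonal projection $\Pi$. Then $S=2\langle\theta-w,Tw-w\rangle-D^2\le2D\|\Pi(\theta-w)\|$. So the separation in Lemma 1 is at most
$$\nu D+2\|\Pi(\theta-w)\|.\tag{13}$$
Put $K=(\kappa-1)/4$.

**Case $K<4E^2$.** Here $\chi\le17\epsilon$. Take any admissible quadratic and any $w$ with $\|w-\theta\|=\epsilon\Delta/2$. By (13) with $\Pi=I$, the separation is at most $2(\nu+1)\|w-\theta\|=\Delta$. The error is $\epsilon\Delta/2\ge\chi\Delta/34$.

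**Case $K\ge4E^2$.** Let $h=\epsilon\Delta/(6E^{3/2})$. For $s\in[0,1]$, define on $\mathbb R^E\times\mathbb R$
$$F_s(x,y)=\frac\mu2(\|x\|^2+y^2)+\frac{\mu K}2\left[\sum_{i=1}^{E-1}(x_i-x_{i+1})^2+(x_E-sy)^2\right]-\mu Khx_1.$$
The bracket is at most $4(\|x\|^2+y^2)$, so $F_s$ is $\mu$-strongly convex and $L$-smooth.

Start the solver at $w=0$. By induction, its $j$-th query is supported on $x_1,\dots,x_{j-1}$, and its $j$-th gradient on $x_1,\dots,x_j$. All $E$ queries thus have $x_E=y=0$, where the value and the gradient do not depend on $s$. Hence the output is the same for every $s$, and it has $y=0$.

Now let $(x,y)$ be the optimum of $F_s$. Put $x_{E+1}=sy$, $\tau_0=h$, and $\tau_i=x_i-x_{i+1}$ for $1\le i\le E$. The optimality conditions are
$$y=Ks\,\tau_E,\qquad\tau_{i-1}=\tau_i+x_i/K\quad(1\le i\le E).$$
Running these relations backward shows that all $x_i$ and $\tau_i$ are nonnegative multiples of $\tau_E$. Since $\tau_0=h>0$, it follows that $0<\tau_E\le\dots\le\tau_0=h$. Therefore
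$$0\le x_i\le h(E+Ks^2),\qquad\tau_E=h-\frac1K\sum_{i=1}^Ex_i\ge h\Big(1-\frac{E^2}K-Es^2\Big).\tag{14}$$

For $s=0$ the optimum has norm at most $hE^{3/2}$. Stability on $F_0$ forces $D\le2hE^{3/2}$, and this bound then holds for every $s$.

Choose $s^2=\min\{E/(\epsilon K),\ 1/(4E)\}$. By (14), the optimum of $F_s$ has $\|x\|\le2hE^{3/2}/\epsilon$ and $y\ge hKs/2$. Apply Lemma 1 to $F_s$. By (13), with $\Pi$ the projection onto the $x$-coordinates, the separation is at most $6hE^{3/2}/\epsilon=\Delta$.

In this case $\kappa\ge17$, so $K\ge\kappa/5$, and $\chi=\epsilon\kappa/E^2$. The error is therefore at least
$$\frac{hKs}2=\frac\Delta{12}\min\Big\{\frac{\sqrt{\epsilon K}}E,\ \frac{\epsilon K}{2E^2}\Big\}\ge\frac\Delta{120}\min\{\sqrt\chi,\chi\}.\qquad\blacksquare$$
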